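# Balancing acyclic networks with fewer additions and comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the weighted buffer assignment problem, the arcs of an acyclic network with $n$ vertices and $m$ arcs must be lengthened by integer amounts, at minimum weighted cost, until the network is balanced. Boros, Hammer, Hartmann and Shamir solved it in $O(n\log n\,(m+n\log n))$ arithmetic operations. We give a deterministic algorithm which applies only $n\sqrt m\,\log^{O(1)}n$ additions, subtractions and comparisons to the numerical data. Its remaining work depends on the data only through the outcomes of the comparisons, takes time polynomial in $m$, and is not included in this count. Thus we reduce the number of operations on the data, not the total running time. The bound also covers nonrooted networks and upper bounds on buffers, and it is optimal up to logarithmic factors for dense networks. Finally, we answer a question of the same authors by giving a strongly polynomial algorithm, with rounding allowed, for the weighted min-max problem.

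## 1. Introduction

Let $G=(V,E)$ be a directed acyclic graph with $n$ vertices and $m$ arcs, without parallel arcs or isolated vertices. Each arc $e$ has a nonnegative integer length $w_e$ and a nonnegative weight $q_e$. The weighted buffer assignment problem asks for nonnegative integer buffers $x_e$ which minimize $\sum q_ex_e$, subject to the condition that paths with the same endpoints have the same length under $w+x$.

The problem comes from the design of pipelined circuits, where buffers make the operands of each processor arrive together. Boros, Hammer and Shamir [4] solved the unweighted rooted case by network flow methods. Boros, Hammer, Hartmann and Shamir [3] showed that the weighted problem is the dual of a transshipment problem. From Orlin's algorithm [16] they obtained a bound of $O(n\log n\,(m+n\log n))$ arithmetic operations [3, Theorem 2.2].

For polynomially bounded integer data, minimum cost flows can now be found in almost linear time [5, 6], and in near-linear expected time [20]. These bounds grow with the size of the numbers. Bounds independent of that size have recently been improved for shortest paths [12] and for classes of maximum flow problems [7]. We know of no published improvement of Orlin's bound for transshipment with arbitrary costs and supplies.

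Here we count the operations applied to the numerical data, as Fredman [10] did for shortest paths. Orlin's algorithm uses $\tilde O(nm)$ of them, where $\tilde O$ hides a fixed power of $\log m$. The decision trees of Kane, Lovett and Moran [13] determine the signs of all cycle costs and cut supplies, and hence an optimal basis, with $\tilde O(m^2)$ linear tests. Our results are as follows.

- The weighted buffer assignment problem, rooted or not, and with or without upper bounds, is solved deterministically with $\tilde O(n\sqrt m)$ additions, subtractions and comparisons on the data. This saves a factor of about $\sqrt m$.
- For real data, and assuming that an optimum exists, the corresponding counts are $\tilde O(m+n\sqrt m)$ for transshipment and $\tilde O(m^{3/2})$ for capacitated minimum cost flow.
- The largest weighted buffer is minimized in $O(mn^2\log n)$ steps in total, with rounding allowed as in [3]. The existence of a strongly polynomial algorithm for this problem was left open there.

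The first two results also require auxiliary computation. It takes time polynomial in $m$, whatever the numbers are, but our bound on it exceeds the running time of Orlin's algorithm.

Section 2 describes the model and recalls the flow formulation. Section 3 shows how to maintain integer approximations of the data. Section 4, the main step, solves problems with $k$ nonzero supplies using $\tilde O(m+k^2)$ operations on the data. Section 5 treats the general problem, and Section 6 the min-max problem. Section 7 lists open questions.

## 2. Buffer assignment and transshipment

A *data operation* is an addition, subtraction or comparison of input numbers, or of numbers obtained from them by such operations. In Sections 2–5 the algorithms have no other access to the numerical input. An integer is *known* if it has been computed from the graph and the outcomes of earlier comparisons. Computation with known integers is *auxiliary*. Logarithms are to base 2.

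As in [3], we require vertex numbers $p$ with $p_i-p_j=w_{ij}+x_{ij}$ on every arc. This is equivalent to balance for rooted graphs, and it is the time consistency condition of [3] for nonrooted ones. Put $c=-w$, and let $b_v$ be the total weight leaving $v$ minus the total weight entering $v$. Up to a constant in the objective, and apart from integrality, the problem becomes

$$
\min \sum_v b_vp_v\qquad\text{s.t.}\qquad c^p_e:=c_e+p_i-p_j\ge 0\quad\text{for every arc } e=(i,j). \tag{2.1}
$$

An integer upper bound $w_{ij}+x_{ij}\le u_{ij}$ contributes an arc $(j,i)$ of cost $u_{ij}$. We therefore study (2.1) on an arbitrary digraph, possibly with loops and parallel arcs, with real *costs* $c$ and *supplies* $b$. We assume that it has an optimum.

We use the following standard facts [1]. A *$b$-flow* is a nonnegative arc vector with net outflow $b_v$ at each vertex $v$. The dual of (2.1) asks for a $b$-flow of minimum cost. A feasible *potential* $p$ and a $b$-flow $f$ are both optimal if and only if $c^p=0$ on the support $\operatorname{supp}f$. Arcs with $c^p_e=0$ are *tight*. An arc set *carries* $b$ if it contains the support of a $b$-flow.

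Paths and cycles are simple, and may traverse arcs backward unless they are called directed. Their cost is the sum over forward arcs minus the sum over backward arcs, so $c^p(C)=c(C)$ for a cycle $C$. The difference $f-g$ of two flows decomposes into *conforming* paths and cycles, with $f>g$ on forward arcs and $f<g$ on backward arcs. The total value of the paths is at most the $\ell_1$-distance between the two supply vectors. If $f$ is optimal, every conforming cycle has nonpositive cost, since flow can be sent against it.

We may make the network strongly connected. Shortest paths in the residual network of an optimal flow give an optimal potential with $|p_v|\le M:=\sum_e|c_e|$. Join a new vertex of supply zero to all others, in both directions, by arcs of cost $M$. The optimal value is unchanged, so optimal potentials of the new network are optimal for the old one. From now on the network is strongly connected, and $m\ge4$ is a fixed upper bound on its numbers of arcs and vertices.

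The next lemma is the familiar contraction principle of strongly polynomial flow algorithms [16].

**Lemma 2.1.** *Let $h$ be an optimal $b'$-flow, let $\|b-b'\|_1\le\delta$, and put $K=\{e:h_e>\delta\}$. Every optimal potential for $b$ is tight on $K$. Moreover, $|b(S)|\le(m+1)\delta$ for each connected component $S$ of $(V,K)$.*

**Proof.** Let $p$ and $f$ be optimal for $b$, and suppose that $c^p_e>0$ for some $e\in K$. Then $h_e-f_e>\delta$, so $e$ is a forward arc of a cycle $C$ conforming to $h-f$. The backward arcs of $C$ lie in $\operatorname{supp}f$ and are tight. Hence $c(C)\ge c^p_e>0$, contrary to the optimality of $h$. For the second claim, each arc entering or leaving $S$ has $h_e\le\delta$, so $|b'(S)|\le m\delta$. □

To *contract* $K$, choose a potential $p^0$ which is tight on a spanning forest of $K$, replace $c$ by $c^{p^0}$, and merge each component into one vertex, adding up its supplies. This takes $O(m)$ data operations. By the lemma, an optimal potential of the contracted network, extended to be constant on the components and added to $p^0$, is optimal for the original network.

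## 3. Integer approximations of the data

We shall need rounded copies of the data at many scales. Rounding can be done by additions and comparisons (cf. [7]), but we cannot afford to repeat it at each scale. Instead, we pay for a number only when it is created or discarded.

**Lemma 3.1.** *Fix a positive integer $B$. A list of at most $m$ reals $y_i$ can be maintained with $O(B+\log m)$ data operations per insertion or deletion, so that the following needs no further data operations: decide whether $\mu=\max|y_i|$ is zero, and if it is not, find known integers $\hat y_i$ with $|\hat y_i-2^By_i/\mu|\le1$.*

**Proof.** Record the signs, and keep the nonzero absolute values sorted. For each two neighbors, find the ratio of the smaller to the larger by binary long division, as a number in $[0,1]$ with error at most $2^{-B-1}/m$. An update needs a binary search and at most two new ratios. Each $|y_i|/\mu$ is a product of fewer than $m$ ratios, so it is known with error at most $2^{-B-1}$. Multiply by $2^B$, restore the sign, and round. □

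Apply the lemma to nonzero supplies $b$, with the least $B$ such that $2^B>16m^4$. After adjusting one entry to make the sum zero, we have known supplies $\hat b$ with $\|\hat b-2^Bb/\mu\|_1\le2m$. A *rounded contraction* finds an optimal $\hat b$-flow and contracts the arcs on which it exceeds $2m$. By Lemma 2.1, with $\delta=2m\mu/2^B$, this is valid, and the new supplies satisfy

$$
\max_v|b_v|<\mu/(4m^2). \tag{3.1}
$$

**Lemma 3.2.** *Let $b$ be supported on $k$ given vertices, and let $W$ be an arc set with known integer costs and no negative directed cycle. With $\tilde O(k)$ data operations we can decide whether $W$ carries $b$ and, if it does, find a known optimal potential for $b$ in $W$. A $b$-flow in $W$ can then be found with $\tilde O(m)$ data operations.*

**Proof.** Suppose first that $W$ carries $b$. Make $W$ strongly connected as in Section 2, replacing $m$ by $3m$. Keep the nonzero supplies in the list of Lemma 3.1, and repeat rounded contractions until none is left. Since the costs are known, the flows are found by auxiliary computation. So is the final feasible potential.

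By (3.1), each rounded contraction merges a vertex of largest absolute supply with another vertex of nonzero supply. Merging $j\ge2$ nonzero supplies takes $O(j)$ additions and list updates, and lowers their number by at least $j-1$. Hence there are $O(k)$ updates in all.

To test whether $W$ carries $b$, run this procedure with cost 0 on $W$ and cost 1 on the added arcs. The answer is positive exactly when $\sum b_vp_v=0$. If $p$ is normalized to vanish at the added vertex, its entries lie in $\{-1,0,1\}$, so the sum takes $O(k)$ operations.

To find a flow, give the arcs of $W$ distinct powers of 2 as costs. No cycle has cost zero, so the tight arcs of an optimal potential form a forest. This forest carries $b$, and the flow on it is given by sums of supplies over subtrees. □

For costs, the relevant scale is

$$
\gamma(W)=\max\{|c(C)|: C\text{ is a cycle in }W\},
$$

taken to be 0 if $W$ is a forest. To follow it while $W$ changes, we keep a cycle basis in which every arc lies on few cycles. Freedman and Hastings [11] constructed such bases for a fixed graph. We combine the cycle packing argument of Erdős and Pósa [8] with the rebuilding scheme of Bentley and Saxe [2].

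**Proposition 3.3.** *There is a known integer $Q=2^{O(\log^4m)}$ with the following property. An initially empty arc set $W$ can be maintained with $\tilde O(1)$ amortized data operations per insertion or deletion. At any time, without data operations, we can decide whether $\gamma(W)=0$. If it is not, we can also find a known integer vector $\hat c$ such that, for some potential $p$ and some real $\eta$,*

$$
|c^p_e-\eta\hat c_e|\le\eta\quad(e\in W),\qquad \frac{\gamma(W)}{Q}\le\eta\le\frac{\gamma(W)}{8m^2}. \tag{3.2}
$$

**Proof.** We store a sequence of *layers*. Each layer is a family of arc-disjoint cycles of $W$, and each cycle has one *marked* arc. We maintain two conditions: a marked arc lies on no cycle of a later layer, and the unmarked arcs form a forest $F$. The cost of every stored cycle is kept. The forest is held in dynamic trees [17], which support links, cuts and signed path sums with $O(\log m)$ amortized operations.

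*Building layers.* A graph with at most $m$ edges and cycle rank $\nu$ has $\Omega(\nu/\log m)$ edge-disjoint cycles, which can be found greedily. Indeed, discard vertices of degree at most one and suppress those of degree two, as long as possible. If $\nu>0$, the remainder has a loop or minimum degree at least three, so it has a cycle with $O(\log m)$ edges. Removing the corresponding cycle of the graph lowers the rank by $O(\log m)$.

Now let $X$ be a set of pending arcs, which are neither marked nor in $F$. Take such a packing in $F\cup X$ as a new last layer, mark one arc of each cycle, and repeat on the unmarked arcs. After $O(\log^2m)$ layers, containing at most $|X|$ cycles in all, a forest remains. The cycles of one layer consist of at most $|X|$ arcs of $X$ and at most $|X|$ paths of the old forest. Thus computing all their costs, and then updating $F$, takes $\tilde O(|X|)$ data operations.

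*Updates.* The layers are divided into consecutive groups, numbered $\lceil\log m\rceil,\dots,1,0$ in this order. Group $i$ has at most $2^i$ cycles and $O(\log^2m)$ layers. Hence the number of layers is bounded by a known $R=O(\log^3m)$.

An inserted arc becomes pending. When an arc is deleted, we remove it from $F$ if necessary and discard the at most $R$ cycles through it. Their marked arcs, other than the deleted arc, become pending. If the pending set $X$ is nonempty, take the least $i$ for which $|X|$ plus the number of cycles in groups $0,\dots,i$ is at most $2^i$. Dissolve these groups, add their marked arcs to $X$, and build a new group $i$ as above. Both conditions are preserved.

Give a cycle in group $j$ a credit of $\lceil\log m\rceil-j$, and a newly pending arc a credit of $\lceil\log m\rceil+1$. An update creates $O(R\log m)$ credits. A rebuilding processes at most $2^i$ arcs. By the choice of $i$, more than $2^{i-1}$ of them were pending or came from lower groups, so it releases more than $2^{i-1}$ credits. Therefore an update takes $\tilde O(1)$ amortized data operations, and creates or discards $\tilde O(1)$ amortized cycles.

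*Rounding.* Let $p$ be tight on $F$. Apart from its own marked arc, a stored cycle contains only arcs of $F$ and marked arcs of later layers. Back substitution from the last layer thus writes each $c^p_e$ as a known integer combination of the stored costs. The absolute values of the coefficients sum to at most $\Gamma=m^R$. If $\mu$ is the largest absolute stored cost, or 0 if no cycle is stored, then

$$
\mu\le\gamma(W)\le m\Gamma\mu .
$$

Keep the stored costs in the list of Lemma 3.1, with the least $B$ such that $2^B\ge16m^2\Gamma$. Note that $B=O(\log^4m)$. For $\mu>0$ put $\eta=2\Gamma\mu/2^B$. Substituting the rounded costs gives each $c^p_e/\eta$ with error at most $1/2$, and we take $\hat c_e$ to be an integer nearest to this estimate. Since $\mu/(16m^2)\le\eta\le\mu/(8m^2)$, (3.2) holds with $Q=16m^3\Gamma$. □

## 4. Networks with few terminals

Following Tardos [18], we solve problems with rounded costs and delete arcs of large reduced cost. Suppose that $W$ carries $b$ and $\gamma(W)>0$. Take $\hat c$ from Proposition 3.3 and put $a_e=\hat c_e+1$. Then $c^p\le\eta a\le c^p+2\eta$. Hence $a$ has no negative directed cycle, and

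$$
|\eta\,a(C)-c(C)|\le2m\eta\quad\text{for every cycle $C$ in } W. \tag{4.1}
$$

A *deletion step for $b$* finds a known optimal potential for costs $a$ and supplies $b$ in $W$. If $\sigma\ge0$ denotes its reduced costs, the step replaces $W$ by

$$
W'=\{e\in W:\sigma_e\le3m\}.
$$

**Lemma 4.1.** (a) $\gamma(W')\le\gamma(W)/2$.

(b) *Let $g$ be a $b$-flow in $W$. If some potential $\pi$ satisfies $c^\pi\ge0$ on $W$ and $c^\pi\le\gamma(W)/Q$ on $\operatorname{supp}g$, then $\operatorname{supp}g\subseteq W'$. In particular, every optimal $b$-flow in $W$ is supported in $W'$.*

**Proof.** For a cycle $C$ in $W'$ we have $|a(C)|=|\sigma(C)|\le3m^2$. By (4.1) and (3.2), $|c(C)|\le4m^2\eta\le\gamma(W)/2$.

For (b), let $h$ be an optimal $b$-flow for the costs $a$, and let $e\in\operatorname{supp}g$ have $\sigma_e>0$. Then $h_e=0$, so $e$ is a forward arc of a cycle $C$ conforming to $g-h$. The backward arcs of $C$ have $\sigma=0$, whence $\sigma_e\le a(C)$. The forward arcs lie in $\operatorname{supp}g$, whence $c(C)=c^\pi(C)\le m\eta$. Now (4.1) gives $\sigma_e\le3m$. □

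When $\gamma(W)=0$, all $b$-flows in $W$ have the same cost. If the supplies are known, deletion steps need data operations only for updating $W$. Each step removes at least one arc, so we obtain the following.

**Corollary 4.2.** *For known supplies, a known optimal flow can be found with $\tilde O(m)$ data operations.*

Now let $b$ be real and supported on a set $T$ of $k\ge2$ *terminals*. A deletion step for $b$ takes $\tilde O(k)$ further data operations by Lemma 3.2, and there may be $m$ steps. We shall therefore perform most steps for known *trial supplies*. Frank and Tardos [9] replace a real vector by an integer one which behaves identically in all relevant tests. Our trial supplies may be wrong, but each failure lowers a determinant by a constant factor. This kind of accounting is familiar from mistake-bounded learning [14] and from Vaidya's cutting plane method [19].

Call supplies on $T$ *generic* if no nonempty proper subset of $T$ has total supply zero. The support of a flow with generic supplies connects all the terminals. Let $z=(k-1,-1,\dots,-1)$ on $T$. Then $0<|z(S)|<k$ for every nonempty proper $S\subset T$.

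For an arc set $W$, let $D(W)$ be the digraph on $T$ with an arc $(s,t)$ whenever $s\ne t$ and $W$ has a directed path from $s$ to $t$. By path decomposition and the feasibility theorem for flows [1], $W$ carries supplies $b'$ on $T$ if and only if $b'(S)\le0$ for every $S\subset T$ which no arc of $D(W)$ leaves.

Let $\tau(W)$ be the number of spanning trees of the undirected multigraph underlying $D(W)$. If $W$ carries generic supplies, then $1\le\tau(W)\le(2k)^k$. Let $\tau_{st}$ count the trees containing the arc $(s,t)$, and define the trial supplies of $W$ by

$$
\tilde b=z+k\sum_{(s,t)\in D(W)}\tau_{st}\,(\mathbf 1_s-\mathbf 1_t). \tag{4.2}
$$

By the matrix-tree theorem, they can be computed in polynomial time without data operations.

**Lemma 4.3.** *Suppose that $\tau(W)\ge1$. Then $\tilde b$ is generic, and $W$ carries $\tilde b$. If $U\subseteq W$ does not carry $\tilde b$, then $\tau(U)\le\exp(-1/2)\,\tau(W)$.*

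**Proof.** For a nonempty proper $S\subset T$, let $\tau^+$ and $\tau^-$ be the sums of $\tau_{st}$ over the arcs leaving and entering $S$. Every spanning tree crosses the cut, so

$$
\tilde b(S)=z(S)+k(\tau^+-\tau^-),\qquad \tau^++\tau^-\ge\tau(W).
$$

Thus $\tilde b(S)$ is not divisible by $k$, and it is negative if no arc leaves $S$. This proves the first two claims.

If $U$ does not carry $\tilde b$, some $S$ has $\tilde b(S)>0$ while no arc of $D(U)$ leaves it. Then $\tau^+\ge\tau^-$, so $\tau^+\ge\tau(W)/2$. Let $X$ be the set of arcs of $D(W)$ leaving $S$. Let $\Lambda$ and $\Lambda_X$ be the Laplacians of $D(W)$ and $(T,X)$, viewed as undirected graphs, with the row and column of one terminal removed.

The matrix $A=\Lambda^{-1/2}\Lambda_X\Lambda^{-1/2}$ has its eigenvalues in $[0,1]$, and $\det(I-A)$ is the fraction of spanning trees avoiding $X$. The same identity for a single arc $(s,t)$, whose matrix has rank one, shows that this arc contributes $\tau_{st}/\tau(W)$ to the trace. Hence

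$$
\tau(U)/\tau(W)\le\det(I-A)\le\exp(-\operatorname{tr}A)=\exp(-\tau^+/\tau(W))\le\exp(-1/2).\qquad\square
$$

The next lemma lets one feasibility test justify a whole sequence of trial steps. Put $\ell=\lceil\log(2m^2Q)\rceil=O(\log^4m)$.

**Lemma 4.4.** *Let $b$ and $\tilde b$ be generic, with optimal flows $f$ and $\tilde f$ in $W_0$. Let $W_1,\dots,W_{i+1}$ arise from $W_0$ by successive deletion steps for $\tilde b$. Suppose that $U\subseteq W_0$ contains the support of one of $f,\tilde f$ and carries the supplies of the other. If $\gamma(U)\le2^{-\ell}\gamma(W_i)$, then $\operatorname{supp}f\subseteq W_{i+1}$.*

**Proof.** Write $g$ for the flow whose support is assumed to lie in $U$, and $g'$ for the other. Let $\pi$ be an optimal potential for the supplies of $g$ in $W_0$. Let $h$ be a flow in $U$ with the supplies of $g'$. We may assume that $h$ is a sum of flows on directed paths between terminals.

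For such a path $P$, genericity gives a path $P'$ in $\operatorname{supp}g$ with the same ends. The difference of their signed incidence vectors is a sum of at most $2m$ cycles of $U$. Since $P'$ is tight, $c^\pi(P)\le2m\gamma(U)$. As $c^\pi\ge0$, we get $c^\pi\le2m\gamma(U)$ on $\operatorname{supp}h$.

An arc $e\in\operatorname{supp}g'\setminus\operatorname{supp}h$ is a forward arc of a cycle conforming to $g'-h$. This cycle has nonpositive cost, and its backward arcs lie in $\operatorname{supp}h$. Consequently

$$
c^\pi_e\le2m^2\gamma(U)\le\gamma(W_i)/Q\qquad\text{for all } e\in\operatorname{supp}f\cup\operatorname{supp}\tilde f .
$$

Since $\operatorname{supp}\tilde f$ connects the terminals, it supports a vector $r$, of arbitrary signs, with net outflows $b$. For small $\theta>0$, the vector $\tilde f+\theta(f-r)$ is a $\tilde b$-flow with support $\operatorname{supp}f\cup\operatorname{supp}\tilde f$. Apply Lemma 4.1(b) to this flow in $W_0,\dots,W_i$ in turn, using $\gamma(W_0)\ge\dots\ge\gamma(W_i)$. □

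For generic $b$, the procedure is as follows.

**algorithm** Few Terminals;
**begin**

1. Let $W$ be the set of all arcs.
2. If $\gamma(W)=0$, stop. Otherwise put $W_0=W$ and compute $\tilde b$ by (4.2).
3. Perform deletion steps for $\tilde b$, obtaining $W_1,\dots,W_t$, until $|W_0\setminus W_t|\ge k$ or $\gamma(W_t)=0$.
4. By binary search, find the largest $s\le t$ such that $W_s$ carries $b$. Put $j=\max\{0,s-\ell\}$ and $W\leftarrow W_j$.
5. For $i=j,\dots,\min\{s,t-1\}$:
   - apply $\ell$ deletion steps for $b$ to $W$, or fewer if $\gamma(W)$ reaches 0;
   - if $W$ does not carry $\tilde b$, go to Step 2;
   - otherwise put $W\leftarrow W\cap W_{i+1}$.
6. Go to Step 2.

**end**

**Proposition 4.5.** *For real costs and real supplies on $k\ge2$ given terminals, an optimal flow can be found with $\tilde O(m+k^2)$ data operations.*

**Proof.** Assume first that $b$ is generic, and fix an optimal $b$-flow $f$. We claim that $\operatorname{supp}f\subseteq W$ throughout. Call an execution of Steps 2–6 a *round*, and assume the claim at its start.

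By Lemmas 4.3 and 4.1, an optimal $\tilde b$-flow of $W_0$ exists and is supported in every $W_i$. If $j>0$, then $\gamma(W_s)\le2^{-\ell}\gamma(W_{j-1})$, and Lemma 4.4 with $U=W_s$ gives $\operatorname{supp}f\subseteq W_j$. So Step 4 preserves the claim.

Iteration $i$ of Step 5 starts with $W\subseteq W_i$. Its deletion steps preserve $\operatorname{supp}f$ and achieve $\gamma(W)\le2^{-\ell}\gamma(W_i)$. If $W$ then carries $\tilde b$, Lemma 4.4 with $U=W$ gives $\operatorname{supp}f\subseteq W_{i+1}$. This proves the claim.

Next we count rounds. If a round is left from within Step 5, then $\tau(W)$ falls by a constant factor, by Lemma 4.3. Since $\tau(W)$ never increases and lies between 1 and $(2k)^k$, there are $O(k\log k)$ such rounds.

Suppose that a round reaches Step 6. If $s<t$, its last iteration would have shown that $\operatorname{supp}f\subseteq W_{s+1}$, contrary to the choice of $s$. Hence $s=t$ and $W\subseteq W_t$. So the round has either removed at least $k$ arcs permanently or reached $\gamma(W)=0$. There are at most $m/k+1$ such rounds.

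Now consider the cost of a round. In Step 3, deletions are entered into the structure of Proposition 3.3 only while $|W_0\setminus W_i|<k$. The set $W_t$ is known without entering those of the last step. Afterward we restore $W_0$ by reinsertion. Thus Step 3 makes fewer than $2k$ updates.

Steps 4 and 5 use Lemma 3.2 $O(\log m+\ell^2)$ times, and the tests involving $\tilde b$ are auxiliary. Their deletions are permanent, so they number at most $m$ over all rounds. The total is

$$
\tilde O\bigl(m+k\,(k\log k+m/k+1)\bigr)=\tilde O(m+k^2).
$$

For arbitrary $b$, run the algorithm on $b+\varepsilon z$, which is generic for all sufficiently small $\varepsilon>0$. Treat $\varepsilon$ symbolically, by storing its known coefficient with each number and comparing lexicographically. This reproduces the run for all sufficiently small $\varepsilon$. The supplies carried by an arc set form a closed cone on which the minimum cost is continuous. Hence the final $W$ supports an optimal $b$-flow. Since $\gamma(W)=0$, every $b$-flow in $W$ is optimal, and Lemma 3.2 finds one. □

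## 5. The general problem

We now handle the supplies in batches of $k=\lceil\sqrt m\rceil$, largest first.

**algorithm** Balance;
**begin**

1. If $b=0$, go to Step 5.
2. Let $T$ consist of $k$ vertices of largest absolute supply, and put $\beta=\min_{v\in T}|b_v|$. If fewer than $k$ supplies are nonzero, let $T$ instead be the support of $b$, and put $\beta=0$. Obtain $b'$ from $b$ by moving all supplies outside $T$ to one vertex of $T$.
3. Find an optimal $b'$-flow by Proposition 4.5. Contract the arcs on which it exceeds $2m\beta$, updating $b$.
4. If $b\ne0$, perform one rounded contraction, using Corollary 4.2. Go to Step 1.
5. Find a feasible potential of the current network, and undo the contractions.

**end**

**Theorem 5.1.** *Suppose that (2.1), with real costs and supplies on $n$ vertices and $m$ arcs, has an optimum. An optimal potential and an optimal flow can be found deterministically with $\tilde O(m+n\sqrt m)$ data operations and $(n+m)^{O(1)}$ auxiliary bit operations. The entries of the potential are integer combinations of the costs.*

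**Proof.** Isolated vertices can be discarded, so making the network strongly connected changes $m$ by only a constant factor.

In Step 2 we have $\|b-b'\|_1\le2m\beta$. Hence all contractions are valid by Lemma 2.1. In Step 5 the supplies vanish, so any feasible potential is optimal. This step is trivial if one vertex remains. Otherwise apply Corollary 4.2 to known generic supplies with all vertices as terminals. The support of the resulting flow contains a spanning tree. A potential tight on this tree agrees, up to a constant, with an optimal potential for those supplies, and is therefore feasible. All potentials used here and in the contractions arise from the costs by additions and subtractions.

After Step 3, all supplies have absolute value at most $4m^2\beta$. If $\beta=0$, they vanish. Otherwise, by (3.1), their absolute values are smaller than $\beta$ after Step 4. So each vertex of $T$ has been merged with another vertex whose supply was nonzero in Step 2, and the number of nonzero supplies has fallen by at least $k/2$.

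There are thus $O(n/k+1)$ iterations, each taking $\tilde O(m+k^2)=\tilde O(m)$ data operations. An optimal flow is then obtained by applying Lemma 3.2 to the tight arcs of the original network.

The auxiliary work consists of polynomially many graph searches, determinant evaluations, integer calculations and minimum cost flow computations. All integers in it have polynomially many bits, independently of the data. □

**Theorem 5.2.** *The weighted buffer assignment problem, rooted or nonrooted, and with or without integer upper bounds, can be solved deterministically with $\tilde O(n\sqrt m)$ data operations and $m^{O(1)}$ auxiliary bit operations.*

**Proof.** Apply Theorem 5.1 to (2.1), noting that $m\le n\sqrt m$. The weights $q$ form a $b$-flow, so an optimum exists whenever the constraints are feasible. The costs are integers, hence so are the potential and the buffers $x_{ij}=p_i-p_j-w_{ij}$.

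Upper bounds may make the problem infeasible. To detect this, run the algorithm within the stated limits and check its output. The problem is infeasible exactly when the run fails to produce a feasible potential. □

Every length must be used at least once, so the count is optimal up to logarithmic factors when $m=\Theta(n^2)$. The usual removal of capacities [1] gives a network with $O(m)$ vertices and arcs, and hence the following.

**Corollary 5.3.** *A minimum cost flow problem with $m$ arcs, no isolated vertices, and real costs, capacities and supplies can be solved with $\tilde O(m^{3/2})$ data operations and $m^{O(1)}$ auxiliary bit operations, provided that it has an optimum.*

## 6. Minimization of the maximum weighted buffer

In this section all steps are counted. Multiplication, division and rounding are allowed, as in Section 5 of [3]. Let $F\subseteq E$ be nonempty, with $q_e>0$ on $F$. We seek the minimum $\hat\lambda$ of $\max_{e\in F}q_ex_e$ over integer balancing buffers.

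As noted in [3], Megiddo's method [15] finds the fractional optimum $\lambda^*$ in $O(mn^2\log n)$ steps, but rounding the fractional solution need not give $\hat\lambda$. We use $\lambda^*$ instead to produce a short list of candidates.

Give each arc $e$ the cost $-w_e$, and for $e\in F$ add a reverse arc of cost $w_e+\lfloor\lambda/q_e\rfloor$. A value $\lambda\ge0$ is at least $\hat\lambda$ exactly when this network has no negative directed cycle. In $O(mn)$ steps we can test this and, if it holds, find the buffers. Without the floors, the same condition characterizes $\lambda\ge\lambda^*$.

**Lemma 6.1.** *For some $e\in F$ and some integer $0\le i\le n$,*

$$
\hat\lambda=q_e\bigl(\lceil\lambda^*/q_e\rceil+i\bigr).
$$

**Proof.** Since $0\le\lambda^*\le\hat\lambda$, we may assume that $\hat\lambda>0$. There are finitely many directed cycles, and their costs are nondecreasing in $\lambda$. So one of them is negative for all $0\le\lambda<\hat\lambda$. Its cost has the form $\sum_{e\in Y}\lfloor\lambda/q_e\rfloor-L$, where $Y\subseteq F$, $|Y|\le n$, and $L$ does not depend on $\lambda$.

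This cost is nonnegative at $\hat\lambda$, so $\hat\lambda/q_{e_0}$ is an integer for some $e_0\in Y$. For $0\le\lambda<\hat\lambda$ we have

$$
\sum_{e\in Y}(\lambda/q_e-1)<L\le\sum_{e\in Y}\lambda^*/q_e .
$$

Letting $\lambda$ tend to $\hat\lambda$ gives $0\le(\hat\lambda-\lambda^*)/q_{e_0}\le|Y|\le n$, which proves the lemma. □

**Theorem 6.2.** *The weighted min-max buffer assignment problem can be solved in $O(mn^2\log n)$ steps, with rounding allowed.*

**Proof.** Compute $\lambda^*$, sort the at most $m(n+1)$ candidates of Lemma 6.1, and find the least feasible one by binary search. The work after computing $\lambda^*$ takes $O(mn\log n)$ steps. □

## 7. Concluding remarks

We have lowered the number of operations on the data for weighted buffer assignment from $\tilde O(nm)$ to $\tilde O(n\sqrt m)$. Every comparison in Theorem 5.2 is a linear test, so the problem also has linear decision trees of depth $\tilde O(n\sqrt m)$. In particular, counting such tests cannot yield a lower bound close to $nm$.

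Two questions remain open. The first is whether the auxiliary work can be brought within the same bound, which would improve the total running time as well. The second is whether $\tilde O(m)$ data operations suffice for sparse networks. This would follow if the term $k^2$ in Proposition 4.5 could be replaced by $k$.
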